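# The Time–Memory Trade-off of Ranked Enumeration for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Model enumeration shows a user the best model of a learning problem, then the second best, and so on. The known algorithms for Support Vector Machines (SVM) and the Lasso follow Lawler's framework and keep a heap that grows with the number $K$ of models shown. In this paper, we ask whether this memory is necessary.

We first prove that the ranking of SVM models is universal: for every Boolean circuit with $p$ inputs, there is a linear SVM instance of polynomial size whose best $2^p\cdot\mathrm{poly}$ models sort all values of the circuit. We then determine the trade-off between time and memory. On nondegenerate instances, the $K$ best models can be listed in time $K^{2-\sigma}$ with memory $K^{\sigma}$ for every $\sigma\in[0,1]$, up to factors polynomial in the input size. No algorithm has better exponents, provided that some keyless hash function resists multi-collisions as well as a random function does. Under much weaker hypotheses, we also rule out polynomial delay with polynomial memory for approximate ranking of SVM models, and for ranking subset sums, paths, spanning trees and perfect matchings.

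## 1 Introduction

A learning algorithm normally returns one optimal model. When the user cares about properties that the objective does not express, such as fairness, it is more useful to see many good models in order. Hara and Maehara (2017) developed such *model enumeration* for the Lasso. Kanamori, Hara, Ishihata and Arimura (2019) did so for SVMs. Their algorithm EnumSV lists the models with distinct support vectors by decreasing dual objective value, so that a user can keep asking for the next one.

Both algorithms follow Lawler (1972). Every model that is shown leaves candidates behind in a heap, so the memory grows with the number $K$ of outputs and can become exponential. The classical algorithms for the $K$ best paths, spanning trees and matchings behave in the same way (Eppstein, 2016). For unordered enumeration, the standard goal is polynomial delay together with polynomial memory, and reverse search often attains it (Avis and Fukuda, 1996). Can it be attained when the order is prescribed? The two usual routes to a negative answer are blocked:

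- **NP-hardness** does not apply, because the problems are easy once a heap is allowed.
- **Lower bounds for sorting** do not apply, because they count accesses to a long input. Here the input is exponentially shorter than the list, and polynomial memory holds all of it.

Our approach is to stop the enumerator in the middle of its run. Its memory at that moment is a short description of everything it prints next. We construct SVM instances on which it next prints a long list of inputs that collide under a given hash function. Such a list is believed to have no short description that can be decoded quickly.

#### Contributions

1. We prove that SVM rankings can sort the values of any circuit, with only a polynomial factor of additional models (Theorem 2). This is unconditional, and it holds for the linear kernel with unique solutions.
2. We determine the exponents of top-$K$ enumeration. Time $K^\tau$ and memory $K^\sigma$ are achievable when $\tau+\sigma=2$ and $0\le\sigma\le1$ (Theorem 1). Under Hypothesis 1 they are not achievable when $\tau+\sigma<2$, even with randomization (Theorem 3). Thus a heap of nearly linear size is necessary for polynomial delay. The lower bound also holds for the Lasso.
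3. We show that polynomial delay with polynomial memory, for approximate SVM ranking or for the classical ranking problems, would break every keyless multi-collision-resistant hash function. It would also invert every efficiently computable function on $p$ bits by circuits of size $2^{p/2}\mathrm{poly}(p)$ (Theorem 4).

The lower bounds are conditional. Some condition is needed, since they all fail if $\mathrm{P}=\mathrm{NP}$.

#### Related Work

*Model enumeration* was studied in the two papers above, and neither gives a lower bound. Gärtner, Jaggi and Maria (2012) constructed SVM instances with exponentially long regularization paths. That result concerns the length of a list, while ours concerns the cost of producing each item. Our algorithm combines two known ideas: the graph on bases of Matoušek (1995) and sorting in several passes (Munro and Paterson, 1980). The main novelty of this paper is on the lower-bound side.

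*Time–memory trade-offs* for sorting an explicit array are due to Borodin and Cook (1982) and Beame (1991). The idea of cutting a run into segments and paying for the configuration at the start of each comes from that work. Capelli and Strozecki (2023) studied the memory needed to regularize the delay of an enumerator. Schroeppel and Shamir (1981) list all $2^N$ subset sums in order with memory about $2^{N/2}$. We know of no earlier superpolynomial memory lower bound, conditional or not, for the explicit ranking problems treated here.

*Keyless multi-collision resistance* was introduced by Bitansky, Kalai and Paneth (2018). It asks that an efficient adversary cannot output a set of colliding inputs that is much larger than its own description.

*Simulating circuits by linear inequalities* goes back to Dobkin, Lipton and Reiss (1979). The new difficulty here is that every subset of the inequalities defines a model. A direct simulation therefore creates a number of unwanted models that is exponential in the size of the circuit.

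## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $I+j=I\cup\{j\}$ and $I-j=I\setminus\{j\}$. The Hamming weight of a bit vector $v$ is $|v|$. The bit length of the input is $L$.

Algorithms run on a random-access machine with read-only input and write-only output. An algorithm has *memory* $S$ if its configuration is always described by $S$ bits. Its *delay* is the longest time between consecutive outputs. A randomized algorithm tosses fresh coins, obeys its resource bounds on every run, and produces a correct list with probability at least $2/3$.

A *program* is a bit string that is run without input on a fixed universal machine of this kind. It may contain precomputed data, which counts toward its length.

### 2.1 Support Vector Machines (SVM)

An instance consists of rational examples $(x_j,y_j)\in\mathbb{Q}^d\times\{-1,1\}$ for $j\in[n]$ and a rational $C>0$. The dual objective is
$$f(\alpha)=\sum_j\alpha_j-\frac12\Big\|\sum_j\alpha_jy_jx_j\Big\|^2 .$$
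For $I\subseteq[n]$, the *constrained problem* maximizes $f$ subject to
$$\sum_j\alpha_jy_j=0,\qquad \alpha\in[0,C]^n,\qquad \operatorname{supp}(\alpha)\subseteq I .$$
We denote its value by $f(I)$ and its solution by $\mathcal A(I)$. It can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan, 1980). As in Kanamori et al. (2019), the *models* are the distinct vectors $\mathcal A(I)$.

We use the linear kernel because this makes the lower bounds strongest. Section 4 applies without change to any rational positive semidefinite kernel matrix.

## 3 Problem Formulation

**Definition 1.** An instance is *regular* if every constrained problem has a unique solution, and every nonzero model has a coordinate strictly between $0$ and $C$.

The first condition makes the set of models independent of the solver. It implies
$$\operatorname{supp}(\mathcal A(I))\subseteq J\subseteq I\ \Longrightarrow\ \mathcal A(J)=\mathcal A(I),\tag{1}$$
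so a model is determined by its support. The second condition is the usual one under which the bias of the classifier is determined.

**Problem 1 (Top-$K$ enumeration).** Given a regular instance and $K\le2^n$, print the supports of the $K$ best models in nonincreasing order of $f$. Ties may be broken arbitrarily. If there are fewer than $K$ models, print all of them.

**Definition 2.** An algorithm for Problem 1 has *exponents* $(\tau,\sigma)$ if its total time is $K^\tau\mathrm{poly}(L)$ and its memory is $K^\sigma\mathrm{poly}(L)$.

Polynomial delay, after polynomial preprocessing, gives $\tau=1$. No algorithm has $\tau<1$, since it must print $K$ models. If $\mathrm P=\mathrm{NP}$, the successor of any model can be found in polynomial time by binary search, and the exponents $(1,0)$ are achievable. Our tight lower bound uses the following quantitative form of keyless multi-collision resistance.

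**Hypothesis 1.** Let $0<\sigma<\beta<1$ and $\gamma<1$ be any constants, and put $\ell=\lceil(1-\beta)p\rceil$ and $k=\lceil2^{\beta p}/p^2\rceil$. There are polynomial-size circuits $h_p:\{0,1\}^p\to\{0,1\}^\ell$ with the following property for infinitely many $p$. No randomized program of length at most $2^{\sigma p}$ and running time at most $2^{\gamma p}$ prints, with probability at least $1/2$, $k$ distinct inputs on which $h_p$ takes the same value.

In words, to exhibit many colliding inputs one must essentially either store them or search for them exhaustively. As justification, we check that a random function has this property.

**Proposition 1.** Let $h_p$ be a uniformly random function to which programs have oracle access. Then it has the property in Hypothesis 1 with probability tending to $1$.

*Proof.* Fix a program, and let it also query its $k$ outputs. It makes at most $q=2^{\gamma p}+k$ distinct queries, whose answers are independent and uniform. Since $k2^\ell\ge2^p/p^2$, for large $p$ the probability that $k$ answers coincide is at most
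$$2^\ell\binom qk2^{-\ell k}\le2^\ell\Big(\frac{eq}{k2^\ell}\Big)^k\le2^{\ell-k}.$$
By Markov's inequality, the program has success probability at least $1/2$ for at most a $2^{\ell+1-k}$ fraction of all functions. There are fewer than $2^{2^{\sigma p}+1}$ programs, and $k/2^{\sigma p}\to\infty$. A union bound completes the proof. $\square$

## 4 Algorithm

In this section we give the algorithm BatchSV, which works with a heap of any prescribed size $M$.

### 4.1 The outline of the algorithm

We first arrange the nonzero models of a regular instance in a tree. By uniqueness they have positive objective values, so the zero model is always last.

**Lemma 1.** For every nonzero model $\alpha$ there is a set $\operatorname{cl}(\alpha)$, computable in polynomial time, such that $\mathcal A(I)=\alpha$ if and only if $\operatorname{supp}(\alpha)\subseteq I\subseteq\operatorname{cl}(\alpha)$.

*Proof.* Let $\operatorname{supp}(\alpha)\subseteq I$. By the KKT conditions, $\alpha$ is optimal for $I$ if and only if there is a number $b$ such that, for every $j\in I$, the quantity $\partial_jf(\alpha)-by_j$ is

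- nonpositive if $\alpha_j=0$,
- zero if $0<\alpha_j<C$, and
- nonnegative if $\alpha_j=C$.

A coordinate in $(0,C)$ fixes $b$ independently of $I$. Let $\operatorname{cl}(\alpha)$ be the set of all $j$ that satisfy their condition for this $b$. $\square$

The *root* is $\mathcal A([n])$. For any other nonzero model $\alpha$, choose $j\notin\operatorname{cl}(\alpha)$ minimizing $f(\operatorname{cl}(\alpha)+j)$, taking the smallest index in case of a tie. The *parent* of $\alpha$ is $\alpha'=\mathcal A(\operatorname{cl}(\alpha)+j)$. The next lemma follows an argument of Matoušek (1995).

**Lemma 2.** We have $f(\alpha')>f(\alpha)$ and $\operatorname{cl}(\alpha')=\operatorname{cl}(\alpha)+j$. Hence the nonzero models form a tree of depth at most $n$, in which the children of a node can be computed in polynomial time.

*Proof.* Lemma 1 gives $\alpha'\ne\alpha$, so $f(\alpha')>f(\alpha)$ by uniqueness. Therefore $j\in\operatorname{supp}(\alpha')$. Lemma 1 also gives $\operatorname{cl}(\alpha)+j\subseteq\operatorname{cl}(\alpha')$.

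Suppose that $\operatorname{cl}(\alpha')$ contains a further index $i$. Then $f(\operatorname{cl}(\alpha)+i)\le f(\alpha')$, and equality holds by the choice of $j$. Thus $\mathcal A(\operatorname{cl}(\alpha)+i)$ is optimal for $\operatorname{cl}(\alpha')$ and must equal $\alpha'$. This is impossible, because its support omits $j$.

It follows that every child of $\alpha'$ has the form $\mathcal A(\operatorname{cl}(\alpha')-j)$ for some $j$. We compute these at most $n$ candidates and keep those whose parent is $\alpha'$. $\square$

Order the models by $f$, breaking ties lexicographically by support. BatchSV works in rounds. It keeps a heap $H$, and whenever $H$ has more than $M$ elements it discards the worst one.

**Step 1 (scan).** In the first round, $H$ contains only the root. In later rounds, empty $H$ and search the tree depth first, entering exactly the nodes that are at least as good as the last model produced. Insert into $H$ every child that is met but not entered.

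**Step 2 (batch).** Repeat $M$ times: extract the best model from $H$, produce it, and insert its children into $H$. If $H$ is empty, produce the zero model and stop.

**Step 3.** Return to Step 1. Stop as soon as $K$ models have been produced.

### 4.2 The correctness and complexity

**Theorem 1.** For every $1\le M\le K$, Problem 1 can be solved deterministically with delay $(K/M)\,\mathrm{poly}(L)$ and memory $M\,\mathrm{poly}(L)$. In particular, the exponents $(2-\sigma,\sigma)$ are achievable for every $\sigma\in[0,1]$.

*Proof.* Assume that the earlier rounds were correct, and call the next $M$ models in the order *due*. The heap contains only models not yet produced. A discarded model is worse than $M$ such models, so it is not due.

The parent of the best remaining due model is better than that model, so the parent has already been produced. Hence the model has been inserted, in Step 1 or in Step 2, and has not been discarded. It is therefore extracted next. This proves correctness.

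For some $P=\mathrm{poly}(L)$, a scan takes at most $KP$ steps and one iteration of Step 2 takes at most $P$ steps. Let $g=\lceil K/M\rceil$. Pad every scan after the first round to exactly $gMP$ steps, and every iteration to exactly $P$ steps. The $k$-th model, which belongs to round $i=\lceil k/M\rceil$, is then produced at time $t_k=(i-1)gMP+kP$. This satisfies
$$(i-1)M(g+1)P\le t_k\le k(g+1)P .$$
We buffer the $k$-th model and print it at time $k(g+1)P$. By the second inequality it is ready in time. By the first, the buffer holds at most $M$ models. The heap holds at most $M+1$ models, and the search stack has depth at most $n$. $\square$

## 5 Lower Bound

In this section we show that Theorem 1 is optimal.

### 5.1 The outline of the construction

It is convenient to work with linear inequalities. Given linearly independent rational vectors $z_e$ and a set $I$ of their indices, let
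$$P(I)=\min\Big\{\tfrac12\|w\|^2:\ \langle z_e,w\rangle\ge1\text{ for all }e\in I\Big\},$$
and let $w(I)$ be the minimizer.

**Lemma 3.** Take the examples $(2z_e,+1)$ and one further example $(0,-1)$, with index $*$. Let $C$ exceed every $P(I)$. Then the instance is regular, and its models correspond bijectively to the distinct vectors $w(I)$. The model $\alpha=\mathcal A(I+*)$ satisfies $f(\alpha)=P(I)$ and $w(I)=\sum_e2\alpha_ez_e$.

*Proof.* Without $*$, only $\alpha=0$ is feasible, and this model corresponds to $w(\emptyset)$. With $*$, the equality constraint says that $\alpha_*=\sum_e\alpha_e$. Putting $\lambda_e=2\alpha_e$, we get
$$f=\sum_e\lambda_e-\frac12\Big\|\sum_e\lambda_ez_e\Big\|^2 .\tag{2}$$
This function is strictly concave, and maximizing it over $\lambda\ge0$ supported in $I$ is the Lagrange dual of $P(I)$. At the optimum, $w(I)=\sum_e\lambda_ez_e$, and complementary slackness gives $\sum_e\lambda_e=\|w(I)\|^2$. So $\alpha_e\le\alpha_*=P(I)<C$, and the upper bounds are inactive. By linear independence, $w(I)$ determines $\alpha$. $\square$

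Multiplying all features by $\kappa$ divides $\alpha$ and $f$ by $\kappa^2$ and preserves the ranking. So the value of $C$ can also be prescribed in advance.

We now encode a circuit. Its input will be the set of input examples that are present, and each gate will be a group of inequalities. Every gate waits for the previous gate, whether or not it uses its value. Deleting an active gate example then stops the computation instead of corrupting it. This is what keeps the number of models small.

**The circuit.** Let $h:\{0,1\}^p\to\{0,\dots,2^\ell-1\}$ be computed by a circuit with wires $1,\dots,m$ in topological order. The first $p$ wires carry the input $v$. For $j>p$, wire $j$ carries $v_j=g_j(v_{j'},v_{j''})$, where $j',j''<j$ and $g_j$ is a Boolean function.

By adding gates, we may assume that every output bit is a gate and that the last gate is an extra one with constant value $1$. Choose integers $\theta_j\ge0$ with
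$$\sum_{p<j<m}\theta_jv_j=h(v),\qquad\theta_m=2^\ell .$$

**The variables.** They are:

- $s_0,s_1,\dots,s_p$;
- $u_{j,0}$ and $u_{j,1}$ for each gate $j$;
- $\xi_e$ for each $e=(j,a,b,c)$, where $j$ is a gate and $a,b,c\in\{0,1\}$.

For an input wire $i$, we use the abbreviations $u_{i,1}=s_i$ and $u_{i,0}=s_0-s_i$.

**The inequalities.** They are indexed by $i\in\{0,\dots,p\}$ and by the tuples $e=(j,a,b,c)$:
$$s_i\ge1,\tag{3}$$
$$u_{j,\,g_j(a,b)}+\xi_e-2\,(u_{j',a}+u_{j'',b}+u_{j-1,c})+6s_0\ge1 .\tag{4}$$

**The objective.** Put $r_{j,1}=2\theta_j+1$ and $r_{j,0}=|2\theta_j-1|$. These are positive integers with $\frac12(r_{j,1}^2-r_{j,0}^2)=4\theta_j$. Let
$$B=\sum_{j>p}r_{j,1}^2,\qquad R=20\cdot13^mB^2,\qquad R_0=20mR .$$
We minimize
$$E=\frac{R_0^2}2s_0^2+\frac{R^2}2\Big(\sum_{i=1}^ps_i^2+\sum_e\xi_e^2\Big)+\frac12\sum_{j>p}\sum_{a\in\{0,1\}}r_{j,a}^2u_{j,a}^2 .$$

After a rational rescaling of each variable, $E$ becomes $\frac12\|w\|^2$, and (3) and (4) take the form $\langle z_e,w\rangle\ge1$. The vectors are linearly independent, because each inequality (4) has its own variable $\xi_e$ and the inequalities (3) involve distinct variables. All numbers have polynomially many bits. Lemma 3 therefore gives a regular SVM instance of polynomial size.

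### 5.2 The correctness

For an input $v$, the *true inequality* of gate $j$ is $e_j=(j,v_{j'},v_{j''},v_{j-1})$. For $p\le t\le m$, let
$$J(v,t)=\{0\}\cup\{i\in[p]:v_i=1\}\cup\{e_{p+1},\dots,e_t\}.$$

The *ideal point* of $(v,t)$ has $s_0=1$, $s_i=v_i$, and $u_{j,v_j}=1$ for $p<j\le t$. All its other variables are zero. At this point, for every wire $j$, the value $u_{j,a}$ is $1$ if $j\le t$ and $a=v_j$, and it is $0$ otherwise. The ideal point satisfies the inequalities of $J(v,t)$ with equality, and its objective value is
$$E(v,t)=\frac{R_0^2}2+\frac{R^2}2|v|+\Phi(v,t),\qquad\Phi(v,t)=\frac12\sum_{p<j\le t}r_{j,v_j}^2\le\frac B2 .$$

We first show that the actual minimizer is close to it.

**Lemma 4.** At the minimizer for $J(v,t)$, every $s_i$, $\xi_e$ and $u_{j,a}$, including those of the input wires, is within $1/20$ of its ideal value. Moreover,
$$E(v,t)-\tfrac1{20}\le P(J(v,t))\le E(v,t).$$

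*Proof.* The upper bound holds because the ideal point is feasible.

Let $D$ be the sum of the squared deviations of the variables $s_i$ and $\xi_e$ from their ideal values. If such a variable has ideal value $1$, it is constrained by $s_i\ge1$, and then $s_i^2\ge1+(s_i-1)^2$. Hence the first two terms of $E$ sum to at least $\frac12R_0^2+\frac12R^2|v|+\frac12R^2D$. Let $U$ be the last term of $E$. The upper bound gives
$$\tfrac12R^2D+U\le\Phi(v,t).\tag{5}$$
So each of these deviations is at most $\eta=B/R$. For input wires, $u_{i,a}$ deviates by at most $2\eta$.

We claim that $u_{j,v_j}\ge1-13^j\eta$ for all $j\le t$. This holds for the input wires. For a gate $j\le t$, inequality $e_j$ and induction give
$$u_{j,v_j}\ge1-\eta+6(1-13^{j-1}\eta)-6(1+\eta)\ge1-13^j\eta .$$
Put $\delta=13^m\eta$, so that $\delta B=1/20$. Then
$$U\ge(1-\delta)^2\,\Phi(v,t)\ge\Phi(v,t)-\delta B,$$
which proves the lower bound on $P$.

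By (5) we have $U\le\Phi(v,t)$. So for each gate $j\le t$,
$$r_{j,v_j}^2(u_{j,v_j}^2-1)\le\sum_{p<i\le t,\ i\ne j}r_{i,v_i}^2(1-u_{i,v_i}^2)\le2\delta B .$$
Hence $u_{j,v_j}\le1+\delta B$. The remaining gate variables $u_{j,a}$ occur in no inequality of $J(v,t)$, so they vanish at the minimizer. $\square$

The next lemma says that there are no other good models.

**Lemma 5.** Let $I$ be a set of inequalities.

(a) Suppose that $0\in I$. Let $v$ be the indicator vector of $I\cap[p]$, and let $t\in\{p,\dots,m\}$ be largest with $e_{p+1},\dots,e_t\in I$. Then $w(I)=w(J(v,t))$ and $P(I)\ge R_0^2/2$.

(b) If $0\notin I$, then $P(I)<R_0^2/2$.

*Proof.* (a) Since $J(v,t)\subseteq I$, it suffices to show that the minimizer for $J(v,t)$ satisfies every $e=(j,a,b,c)$ in $I\setminus J(v,t)$.

Suppose that $u_{j',a}$, $u_{j'',b}$ and $u_{j-1,c}$ all have ideal value $1$. Then $j\le t+1$ and $e=e_j$. But $e_j\in J(v,t)$ for $j\le t$, and $e_{t+1}\notin I$. So this case does not occur.

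Hence at most two of the three have ideal value $1$, and the left side of (4) is at least $-4+6=2$ at the ideal point. The absolute values of its coefficients sum to $14$. By Lemma 4, it is at least $2-14/20>1$ at the minimizer. The bound on $P(I)$ follows from $s_0\ge1$.

(b) Set $s_0=0$, $s_i=1$ for $i\ge1$, $u_{j,a}=0$ for all gates $j$, and $\xi_e=7$ for all $e$. This point satisfies every inequality except number $0$. Its objective value is at most $\frac12\cdot49\cdot8m\,R^2=196mR^2<R_0^2/2$. $\square$

By combining Lemmas 3, 4 and 5, we obtain the universality of SVM rankings.

**Theorem 2.** From a circuit for $h:\{0,1\}^p\to\{0,\dots,2^\ell-1\}$, normalized as above to have $m$ wires, one can compute in polynomial time a regular instance with the following properties. Its best $K=(m-p+1)2^p$ models include a model $\alpha^v$ for every $v\in\{0,1\}^p$, and:

1. $\operatorname{supp}(\alpha^v)\cap[p]=\{i:v_i=1\}$.
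2. For each $i$, the models $\alpha^v$ with $|v|=i$ occupy consecutive ranks, in nonincreasing order of $h(v)$. This interval of ranks does not depend on how ties are broken, and it is computable in polynomial time.

*Proof.* By Lemma 4, rounding the variables of the minimizer for $J(v,t)$ recovers $(v,t)$. So the $K$ pairs $(v,t)$ give distinct models. By Lemma 5, these are strictly better than all other models. Let $\alpha^v$ be the model of $(v,m)$.

If $v_i=0$, then $i\notin J(v,m)$, so $i$ is not in the support. Suppose that $v_i=1$ and $i$ is not in the support. By (1), deleting $i$ from $J(v,m)$ does not change the model. Lemmas 5(a) and 4 then give $s_i\le1/20$, which contradicts $s_i\ge1$. This proves property 1.

Since $R^2/2>B/2+1$, Lemma 4 shows that the $K$ models are ordered first by $|v|$. Let $B_0=\frac12\sum_{j>p}r_{j,0}^2$. Then
$$\Phi(v,m)=B_0+4\cdot2^\ell+4h(v),$$
whereas for $t<m$,
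$$\Phi(v,t)\le B_0+4h(v)\le B_0+4\cdot2^\ell-4 .$$
These gaps of $4$ exceed the error of $1/20$. So among the $(m-p+1)\binom pi$ models with $|v|=i$, the models $\alpha^v$ come first, and they are sorted by $h(v)$. This proves property 2. $\square$

### 5.3 Top-$K$ enumeration

Theorem 2 shows that Problem 1 is at least as hard as sorting an implicitly given list.

**Corollary 1.** Suppose that a deterministic algorithm for Problem 1 has exponents $(\tau,\sigma)$. Then the $2^p$ inputs of any circuit of size $m$ can be listed in the order of their values in time $2^{\tau p}\mathrm{poly}(m)$ and memory $2^{\sigma p}\mathrm{poly}(m)$.

*Proof.* Run $p+1$ copies of the algorithm. Advance copy $i$ to the interval of weight $i$, and merge the $p+1$ sorted streams. $\square$

For example, the exponents $(1,0)$ would solve Subset Sum on $N$ numbers in time $2^{N/2}$ and polynomial memory, up to polynomial factors, by scanning the two sorted lists of half sums. For comparison, the polynomial-memory algorithm of Bansal, Garg, Nederlof and Vyas (2018) has exponent $0.86$.

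We now turn an enumerator into a short program for multi-collisions.

**Lemma 6.** Suppose that a randomized algorithm for Problem 1 has exponents $(\tau,\sigma)$. Let $h:\{0,1\}^p\to\{0,1\}^\ell$ have a circuit of size $m\ge p$, and let $1\le k\le2^{p-\ell}/(2p+2)$. Then some randomized program of length $2^{\sigma p}\mathr{}\mathrm{poly}(m)$ prints, with probability at least $1/2$, $k$ distinct inputs with the same value of $h$. It runs in time
$$\big(2^{\sigma p}+k\,2^{(\tau-1)p}\big)\mathrm{poly}(m).$$

*Proof.* Run the algorithm on the instance of Theorem 2. Its total time is $T=2^{\tau p}\mathrm{poly}(m)$.

Group the inputs $v$ by the pair $(|v|,h(v))$. There are at most $(p+1)2^\ell$ groups, and each occupies a fixed interval of ranks. Cut each interval into *chunks* of exactly $k$ consecutive ranks, leaving fewer than $k$ ranks unused. At most $2^{p-1}$ ranks are unused in total, so there are $Q\ge2^{p-1}/k$ chunks.

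The *duration* of a chunk is the time from the output just before it, or from the start if there is none, to its last output. In a correct run the durations sum to at most $T$. So at least three quarters of the chunks have duration at most $4T/Q$. By averaging, there is a fixed chunk such that, with probability at least $\frac23\cdot\frac34=\frac12$, the run is correct and this chunk has duration at most $4T/Q\le8kT/2^p$.

Condition on the configuration at the start of this chunk. For at least one configuration, the algorithm continued from it prints $k$ distinct models of the chunk's group as its next outputs, within that time, with probability at least $1/2$.

The program contains this configuration and the instance. It loads them and continues the algorithm with fresh coins for at most $8kT/2^p$ steps. It reads off $v$ from each of the next $k$ supports, using property 1 of Theorem 2. $\square$

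This gives the main result of the paper.

**Theorem 3.** Under Hypothesis 1, every randomized algorithm for Problem 1 with exponents $(\tau,\sigma)$ satisfies
$$\tau+\sigma\ge2 .$$
Hence Theorem 1 is optimal for every $\sigma\in[0,1]$. In particular, for every $\varepsilon>0$, polynomial delay is impossible with memory $K^{1-\varepsilon}\mathrm{poly}(L)$, and polynomial memory is impossible with total time $K^{2-\varepsilon}\mathrm{poly}(L)$.

*Proof.* Suppose that $\tau+\sigma<2$. Since $\tau\ge1$, we can choose constants with
$$\sigma<\sigma'<\beta<2-\tau\le1,\qquad\beta+\tau-1<\gamma<1 .$$
Let $h_p$, $\ell$ and $k$ be given by Hypothesis 1 for $\sigma'$, $\beta$ and $\gamma$. Since $2^{p-\ell}\ge2^{\beta p-1}$, Lemma 6 applies for all large $p$. Its program has length at most $2^{\sigma'p}$. Since $\sigma<\beta\le\beta+\tau-1<\gamma$, its running time is at most $2^{\gamma p}$. This contradicts the hypothesis. $\square$

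**Corollary 2.** Theorem 3 also holds for the enumeration of Lasso solutions in the sense of Hara and Maehara (2017), even for design matrices of full column rank.

*Proof.* In that problem, one minimizes $\frac12\|y-Z\lambda\|^2+\mu\|\lambda\|_1$ subject to $\operatorname{supp}(\lambda)\subseteq I$, and lists the distinct solutions by increasing value. Let the columns of $Z$ be the vectors $z_e$ of Section 5.1. By linear independence, we can choose $y$ with $\langle z_e,y\rangle=\mu+1$ for all $e$. The objective is then
$$\frac12\|y\|^2-\Big(\sum_e\lambda_e-\frac12\|Z\lambda\|^2\Big)+2\mu\sum_e\max(0,-\lambda_e).$$
The nonnegative maximizer of (2) for $I$ satisfies the optimality conditions of this strictly convex function, provided that $\langle z_e,w(I)\rangle-1\le2\mu$ for all $e$. Since $\|w(I)\|^2<2C$, one value of $\mu$ with polynomially many bits ensures this for every $I$. The Lasso instance then has the same supports as the SVM instance, apart from the index $*$, and in the same order. $\square$

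See Jaggi (2013) for related reductions between the two learning problems.

## 6 Approximate Ranking and Classical Problems

The construction above uses large numbers and a strong hypothesis. In this section we show that neither is needed to exclude polynomial delay with polynomial memory. We consider the following tasks, in each of which all solutions are to be listed.

**(A)** List the models of a regular SVM instance with $n$ examples, integer features in $[0,8n^2]$ and $C\le n$. The order need only be approximate: $\alpha$ must precede $\alpha'$ whenever $f(\alpha)>f(\alpha')+1/(64n^4)$.

**(B)** List the subsets of a given list of integers in the order of their sums.

**(C)** In a multigraph with positive integer weights, list the $s$–$t$ paths, the spanning trees or the perfect matchings in the order of their weights.

**Lemma 7.** For each of these tasks, any Boolean circuit can be transformed in polynomial time into an instance with the following property. In every correct list, some consecutive outputs correspond bijectively to the satisfying assignments of the circuit, and each assignment can be decoded from its output in polynomial time.

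*Proof.* **Task (A).** We first form a graph. It has a vertex for each value of each input wire. It also has a vertex for each assignment to the wires of a gate that is consistent with that gate, where the output of the circuit is required to be $1$. Join two vertices if they belong to different inputs or gates and agree on their common wires. If the circuit has $r$ inputs and gates in total, the $r$-cliques correspond bijectively to its satisfying assignments.

Let the graph have $N$ vertices, and put $\rho=4N^2$. Using an orthonormal basis indexed by the vertices and edges, define
$$z_i=\mathbf e_i,\qquad z_{ij}=2\mathbf e_i+2\mathbf e_j+\rho\,\mathbf e_{ij}.$$
These vectors are linearly independent, and every $P(I)$ is at most $N/2$. Apply Lemma 3 with $C=N$.

Given $I$, let $W$ be the set of vertices not in $I$, and let $F$ be the set of edges in $I$ with both ends in $W$. Let $J$ consist of $F$ and the vertices in $I$. The vector $w(J)$ is nonnegative, being a nonnegative combination of the $z_e$, and it equals $1$ at every vertex in $I$. So it satisfies the inequalities of the other edges of $I$, and $w(I)=w(J)$. The problem for $J$ splits over disjoint sets of coordinates, which gives
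$$P(I)=\frac{N-|W|}2+P(F).$$
Every vertex in $I$ has multiplier $\lambda_i=1$, so the support reveals $W$.

Use the feasible point $\rho^{-1}\sum_{ij\in F}\mathbf e_{ij}$ for an upper bound, and the dual point $\lambda_{ij}=\rho^{-2}$ in (2) for a lower bound. This gives
$$\frac{|F|}{2\rho^2}\ \ge\ P(F)\ \ge\ \frac{|F|}{2\rho^2}-\frac{2N^3}{\rho^4}\ \ge\ \frac{|F|}{2\rho^2}-\frac1{8\rho^2}.$$
Also $0\le P(F)\le1/64$. So models with different pairs $(|W|,|F|)$ differ in value by at least $3/(8\rho^2)$, which exceeds $1/(64n^4)$. The models with $|W|=r$ and $|F|=\binom r2$ are therefore consecutive, and they correspond to the $r$-cliques.

**Task (B).** Write the circuit with NAND gates. For bits $a,b,c$, we have $c=\mathrm{NAND}(a,b)$ if and only if $a+b+2c-d=2$ for some bit $d$, which is then unique. Take one such equation for each gate, with its own $d$, and one equation setting the output to $1$.

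On any assignment of bits, the two sides of each equation differ by at most $3$. Multiply the $i$-th equation by $4^i$ and add. The result is a single equation with the same solutions. These are the subsets of its coefficients with one prescribed sum, and they are consecutive in the list.

**Task (C).** Represent each integer $a$ in (B) by a choice between weights $A$ and $A+a$, where $A$ is large. For paths and spanning trees, use a path whose edges are doubled. For perfect matchings, use disjoint $4$-cycles. $\square$

**Theorem 4.** Suppose that one of the tasks (A), (B), (C) has a deterministic algorithm whose delay and memory are at most $\Delta(L)$, where $\Delta(L)\ge L$ is nondecreasing. The time before its first output may be arbitrary. Let $h_p:\{0,1\}^p\to\{0,1\}^\ell$ be any family of polynomial-size circuits. Then, for some $D=\Delta(p^{O(1)})^{O(1)}$:

1. For every $k\le2^{p-\ell}$, a program of length $D$ prints $k$ distinct inputs with the same value of $h_p$ in time $kD$.
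2. A circuit of size $2^{p/2}D$ finds a preimage of every value in the image of $h_p$.

*Proof.* Take any satisfiable circuit of size $p^{O(1)}$, and run the algorithm on the instance of Lemma 7. Form a program from the instance, the first satisfying assignment that is listed, the configuration just after that output, and the number of satisfying assignments. It prints all satisfying assignments. Its length, its memory and its time per assignment are at most $\Delta(p^{O(1)})^{O(1)}$.

For part 1, choose a value with at least $k$ preimages. Its first $k$ preimages in lexicographic order are the satisfying assignments of a polynomial-size circuit.

For part 2, sort the inputs by $(h_p(v),v)$ and cut the list into $2^{\lceil p/2\rceil}$ blocks of equal size. Each block is the set of satisfying assignments of a polynomial-size circuit. The inverting circuit stores, for each block, its program and its largest value of $h_p$.

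Given $y$ in the image, the circuit selects the first block whose largest value is at least $y$. This block contains a preimage of $y$. The circuit simulates the program of the block and tests each output. One step of the simulation needs a circuit of size polynomial in the memory, so the total size is as claimed. $\square$

Theorem 4 has the following consequences for each of the tasks (A), (B) and (C).

- If $\Delta$ is polynomial, then by part 1, advice of a fixed polynomial length yields multi-collisions of any polynomial size in polynomial time, for every efficient hash function that halves its input. So keyless multi-collision resistance, with only polynomial security, already rules out polynomial delay with polynomial memory.
- The same conclusion follows from part 2 if some efficiently computable function needs circuits of size $2^{0.51p}$ to invert, even in the worst case. The best general upper bound known to us is $2^{4p/5}\mathrm{poly}(p)$ (Mazor and Pass, 2024; Hirahara, Ilango and Williams, 2024).
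- Under this inversion hypothesis, or under Hypothesis 1, there is an $\varepsilon>0$ such that even $\Delta(L)=O(2^{L^\varepsilon})$ is impossible. Indeed, $D\le2^{\sqrt p}$ for small $\varepsilon$ and large $p$.

## 7 Conclusion

We determined the time–memory trade-off of top-$K$ enumeration for regular SVM instances, under a hypothesis that holds for random functions. The key step was that SVM rankings can sort the values of any circuit while creating few additional models. Under weaker hypotheses, superpolynomial memory is needed for polynomial delay even for approximate ranking and for the classical applications of Lawler's framework.

Two questions remain. For subset sums, the Schroeppel–Shamir method shows that a full list needs only about the square root of its length in memory, and we do not know the exact exponent there. We also do not know whether the lower bounds follow from $\mathrm P\ne\mathrm{NP}$ alone.
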